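# An approximation scheme for cooperative knapsack with any number of players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the knapsack game of Chen and Zhang, each player owns a knapsack, and an item's profit changes when several players pack it. Qiu and Kern gave a polynomial time approximation scheme (PTAS) for the maximum total profit of two players. We give a deterministic PTAS when the number of players is part of the input and capacities are arbitrary. We assume that losing a fraction of an item's packers costs at most a constant times that fraction of its profit. This covers all non-increasing payoffs, as well as pairwise modifiers of either sign. The result follows from a theorem in which weights and profits depend arbitrarily on the number of copies, and an item may fall short of that number by an $\epsilon$-fraction. Without this tolerance, that more general problem is APX-hard. As an application, for non-negative pairwise modifiers and any number of followers, a leader using arbitrarily small side payments can find an equilibrium within a factor $2+\epsilon$ of the cooperative optimum. The factor 2 is tight.

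*Keywords:* Multiple knapsack, Approximation scheme, Packing LP, Stackelberg

## 1. Introduction

In the multiple knapsack problem, items of given weights and profits are distributed over $m$ knapsacks, each item being used at most once. Chen and Zhang [1] studied a game that drops this last restriction. Two investors, a leader and a follower, choose projects subject to their own budgets. A project yields $p_i$ to a sole investor, and $p_i+a_i$ to each if both choose it. The model is *beneficial* if $a_i\ge0$ and *competitive* if $a_i\le0$. Qiu and Kern [2] found tight ratios for a leader who maximizes total profit against a selfish follower. Their algorithms rest on a PTAS for the *cooperative* problem, in which both knapsacks are packed jointly.

That PTAS switches items between the two knapsacks and guesses how each capacity is divided. In this paper we consider arbitrarily many investors. The cooperative problem then becomes a multiple knapsack problem in which an item may be replicated in distinct knapsacks, with a nonlinear profit.

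Related problems have received much attention (*cf.* Fig. 1). Without replication, Chekuri and Khanna [3] gave a PTAS and Jansen [4] an efficient PTAS. Fairstein, Kulik and Shachnai [5] obtained a randomized PTAS for the multiple-choice version. Prescribed numbers of copies in distinct knapsacks occur in advertisement placement [6,7] and all-or-nothing assignment [8]. To our knowledge, no approximation scheme was known for the cooperative problem with unboundedly many players.

| Copies of an item | Knapsacks | Result |
|---|---|---|
| One | Any number | PTAS [3,4] |
| One, with a choice of weight and profit | Any number | Randomized PTAS [5] |
| Prescribed; profit is the space used | Any number, equal capacities | Ratio $3+\epsilon$ [6] |
| Prescribed; profit is the space used | Constant number, equal capacities | PTAS [7] |
| Up to two, with modifiers | Two | PTAS [2] |
| Any number, with regular profits | Any number, any capacities | PTAS (Theorem 2) |

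**Fig. 1.** Related results. Regular profits are defined in (1).

Our main result, Theorem 1, concerns items with a list of *modes*. A mode specifies a number of copies, a weight and a profit. We attain a $(1-\epsilon)$-fraction of the optimal profit, respect all capacities, and place at least a $(1-\epsilon)$-fraction of the copies of each chosen mode. For regular profits this gives a PTAS with no relaxation (Theorem 2). The running time is polynomial for fixed $\epsilon$, although the exponent grows very quickly with $1/\epsilon$.

The proof has two main ingredients. The first reduces a packing to $O(\log m)$ containers. It uses linear grouping [9] and shifting [10], and the container viewpoint is familiar from geometric knapsack [11]. Guessing all container sizes would take quasi-polynomial time. The same obstacle is overcome in [5] with a configuration LP, but that relaxation has a constant gap here (*cf.* the example in Section 2).

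The second ingredient is a general statement about packing LPs with boundedly many nonzeros per column. If $D$ unknown thresholds determine which columns are available, then $O(D)$ bits of advice suffice to find lower bounds on the thresholds that almost preserve the optimum (Lemma 3). Its proof draws on the Frank–Wolfe method [12], on level-set accounting from online allocation [13], and on the use of repeated greedy passes for matchings [14]. Guessing logarithmically many quantities with logarithmically many bits goes back to [3].

Section 2 states the problems. Section 3 presents the approximation scheme, and Section 4 applies it to a leader with many followers. Section 5 lists open questions.

## 2. Cooperative knapsack with $m$ independent knapsacks

Player $j\in\{1,\dots,m\}$ has a knapsack of integer capacity $W_j$. Item $i$ has positive integer weight $w_i$. If $k$ players pack it, each receives a rational payoff $u_i(k)$. Put $f_i(k)=ku_i(k)$ and $f_i(0)=0$. The cooperative problem is

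$$
\max\ \sum_{i=1}^n f_i\Big(\sum_{j=1}^m x_{ij}\Big)\quad
\text{s.t.}\quad \sum_{i=1}^n w_ix_{ij}\le W_j\ \ \text{for all } j,\qquad x_{ij}\in\{0,1\}. \tag{P1}
$$

We call the profits *$\kappa$-regular* if

$$
f_i(h)\ge\Big(1-\kappa\,\frac{k-h}{k}\Big)f_i(k)\qquad\text{whenever } 0\le h\le k \text{ and } f_i(k)>0. \tag{1}
$$

The following kinds of items are regular, and they may be mixed in one instance.

- Every non-increasing $u_i$ satisfies (1) with $\kappa=1$.
- In the *pairwise model*, $u_i(k)=p_i+(k-1)a_i$ with $p_i\ge0$. For $m=2$ this is the model of [1,2]. If $a_i\le0$, the preceding case applies. If $a_i>0$, then $\kappa=2$ works, since removing $k-h$ players destroys at most $(k-h)(k-1)$ of the $\binom k2$ pairs.
- If $u_i$ is a polynomial of degree $d$ with non-negative coefficients, then $\kappa=d+1$ works by Bernoulli's inequality.

**Example.** Let $m$ be even and let all weights and capacities equal 1. One item has $p=0$ and $a=1$. Another $m/2$ items have $p=3m/2$ and $a=-p$. If $k$ players pack the first item, the profit is at most
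$$k(k-1)+\tfrac{3m}{2}\min\{m-k,m/2\}\le m^2.$$
A configuration LP can select "$m$ copies of the first item" to the extent $1/2$ and also pack all other items. It obtains $\frac54m^2-\frac m2$. Thus the gap persists even with many identical knapsacks.

We shall work with a more general problem. Each item has an explicit list of *modes* $(k,w,p)$, with integers $1\le k\le m$ and $w\ge1$ and a rational $p>0$. A *packing* selects at most one mode per item. For each selected mode, it places copies of weight $w$ in at most $k$ knapsacks, one copy in each, respecting the capacities. Its profit is the sum of the selected values $p$.

A packing is *exact* if each selected mode has $k$ copies. It is an *$\epsilon$-packing* if each has at least $(1-\epsilon)k$ copies. The problem is:

$$\text{Find an exact packing of maximum profit.}\tag{P2}$$

We write $OPT$ for the optimum of the problem under discussion, and $y^+=\max\{y,0\}$.

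### 2.1. Hardness of exact packing

The following observation explains why we allow $\epsilon$-packings.

**Proposition 1.** *(P2) is APX-hard.*

**Proof.** In the generalized assignment problem, item $i$ has positive integer size $s_{ij}$ and profit $p_{ij}$ in bin $j$, which has integer capacity $c_j$. Maximizing the profit of an assignment is APX-hard [3].

Let $M=1+\max_jc_j$ and $W_j=\sum_{l\ge j}c_lM^{m-l}$. Give item $i$ the mode $(j,\ s_{ij}M^{m-j},\ p_{ij})$ whenever $p_{ij}>0$. We have $W_{j+1}<M^{m-j}$, so in an exact packing this mode occupies precisely the knapsacks $1,\dots,j$. Since $W_j<(c_j+1)M^{m-j}$, the items selecting a mode for bin $j$ have total size at most $c_j$. Conversely, every feasible assignment gives an exact packing of the same profit. □

## 3. Polynomial time approximation scheme for (P1) and (P2)

Fix a rational $\epsilon\in(0,1/2)$. Constants hidden in $O(\cdot)$ may depend on $\epsilon$. Number the knapsacks so that $W_1\ge\dots\ge W_m$, and put $W_j=0$ for $j>m$. Let

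$$q=\lceil100/\epsilon^2\rceil,\qquad \delta=1/q,\qquad \beta=\delta^2,\qquad L=4q^3.$$

### 3.1. Containers

Define $r_1=4L^2$, $N_v=r_v^q$ and $r_{v+1}=N_v^{N_v+2}$. All $r_v$ are perfect squares. A *layout* is a pair $(v,o)\in\{1,\dots,q\}^2$. For a given layout, write $r=r_v$, $N=N_v$ and $g_t=r^oN^t$.

We divide the knapsack indices into *regions*. Region 0 is the *block* $B_0=[1,g_0)$. Region $t\ge1$ consists of a *gap* and a *block*,

$$G_t=[g_{t-1},\,rg_{t-1}),\qquad B_t=[rg_{t-1},\,g_t).$$

We use regions $0,\dots,T$, where $T$ is least with $g_T>m$. Thus $T=O(\log m)$. Put $z_0=1$ and $z_t=\sqrt r\,g_{t-1}$ for $t\ge1$. Then $|B_t|/z_t$ is an integer not exceeding $N$, and

$$
g_t/N\le k<g_t\le\beta z_{t'}\qquad\text{for } k\in B_t \text{ and } t'>t. \tag{2}
$$

Let $\Theta$ consist of 0, all weights of modes, and all powers of $1+\delta$ in $[1,W_1]$. A *container* has a region, an integer *width* $b$, a *size* $\theta\in\Theta$, and one of three types. It stands for space $\theta$ in each of $b$ knapsacks of its region.

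| Type | Admits $h\ge1$ copies of weight $w$ if | Usage |
|---|---|---|
| Box | $w\le\theta$ and $h\le b$ | $1$ |
| Shelf | $w\le\theta$ and $h\le\beta b$ | $h/b$ |
| Pool | $w\le\beta\theta/2$ and $h\le b$ | $hw/((1-\delta)b\theta)$ |

In a shelf or pool, the usage of one mode is at most $\beta$.

A *template* consists of a layout and $O(1)$ containers per region, each of width $O(m)$. Some pools may be *marked*. The template *fits* if each container can be assigned to $b$ distinct knapsacks of its region so that the sizes assigned to knapsack $j$ sum to at most $W_j$.

An *option* is a mode $(k,w,p)$ together with an admissible placement of at least $(1-\epsilon)k$ copies, either

- in one container, or
- in one unmarked shelf or pool and one marked pool of a different region.

Its profit is $p$. The *LP of the template* has one non-negative variable per option and maximizes total profit. Its constraints say that the variables of each item sum to at most 1, and that each container has total usage at most 1. This LP has polynomial size and at most three nonzeros per column.

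**Lemma 1.** *One can decide in polynomial time whether a template fits. If it does, every integral solution of its LP yields an $\epsilon$-packing of the same profit in polynomial time.*

**Proof.** Treat each region separately and scan its knapsacks. A dynamic program records how many knapsacks have been assigned to each container. There are polynomially many states and $O(1)$ subsets of containers to try per knapsack.

It remains to arrange the contents of each container on its $b$ knapsacks. This is immediate for a box. A shelf receives at most $b$ copies, which we put in different knapsacks. In a pool, put each mode in turn on the $h$ knapsacks where the pool is least loaded. These loads always differ by at most $\beta\theta/2$, and their average is at most $(1-\delta)\theta$. Hence none exceeds $\theta$.

The two containers of an option lie in different regions, so no knapsack receives an item twice. Finally, discard any copies in excess of $k$. □

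### 3.2. A near-optimal template

A *skeleton* is a template in which the sizes of all unmarked containers have been erased.

**Lemma 2.** *One can compute in polynomial time a list of $2^{O(T+1)}$ skeletons for each layout, such that some listed skeleton extends to a template that fits and has LP value at least $(1-\epsilon/4)OPT$.*

**Proof.** We modify an optimal exact packing at random. The *shortfall* of a selected mode is $(k-\text{its current number of copies})^+$.

We twice use the following operation, called *splitting*. Sort a set of objects by non-increasing weight and choose a residue modulo $q$ uniformly at random. Among the first $L$ objects, delete those whose rank has this residue, and call the others *heads*. Objects of rank above $L$ form the *tail*. The *room* is the total weight of the tail and the deleted objects.

Each object is deleted with probability at most $\delta$. If the tail is nonempty, exactly $L/q=4/\beta$ objects are deleted. Thus every tail object weighs at most $\beta/4$ times the room.

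*Step 1: Separating the scales.* Choose the layout uniformly at random. Delete a copy of $(k,w,p)$ from knapsack $j$ if $k$ lies in a gap, if $j$ lies in a gap, or if $r_v\le j/k<r_{v+1}$. For fixed $v$, an integer lies in a gap for at most one $o$. Hence each of the three events has probability at most $\delta$.

A remaining mode has $k\in B_t$ for some $t$, its *home*. Delete its copies in earlier regions. There are at most $k/r\le\delta k$ of these. The expected shortfall is now at most $4\delta k$, and all gaps are empty.

Call the mode's copies in $B_t$ *near* and its other copies *far*. A far copy has $j\ge rg_t>rk$. As it was not deleted, (2) gives

$$j\ge r_{v+1}k\ge g_{t+N+1}. \tag{3}$$

Put $\omega_t=W_{g_{t+N+1}}$. A mode with home $t$ and a far copy has weight at most $\omega_t$.

*Step 2: Far copies.* For $t\ge1$, split the far copies in each knapsack $j\in B_t$. For $1\le l\le L$, let $y_l(j)$ be the weight of the head of rank $l$, or 0 if there is none. Let $y_0(j)$ be the room, and let $y_{L+1}(j)$ be the total weight of the near copies. Then $\sum_ly_l(j)\le W_j$.

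For each $l$ separately, sort $B_t$ by non-increasing $y_l$ and cut it into *cells* of $z_t$ knapsacks. Each cell receives a *berth* of $z_t$ knapsacks, whose *height* is the maximum of $y_l$ over the cell. The first cell receives private knapsacks in $G_t$. Every other cell receives the knapsacks of the preceding cell.

These berths fit. Indeed, a knapsack $j\in B_t$ receives height at most $y_l(j)$ for each $l$, and knapsacks of $G_t$ are at least as large as those of $B_t$.

For $1\le l\le L$, turn each berth into a shelf holding the heads of rank $l$ from its cell. For $l=0$, turn it into an unmarked pool holding the tails. The size of each container is the height of its berth; pool sizes will be rounded into $\Theta$ in Step 6. This step adds at most $\delta k$ to the expected shortfall.

*Step 3: Near copies.* For each cell belonging to $l=L+1$, independently choose one of its knapsacks uniformly at random. Reproduce that knapsack's near contents in every knapsack of the cell's berth. These copies replace all old near copies.

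For a mode with home $t\ge1$, the new number of near copies is $z_t$ times a sum of independent Bernoulli variables. Its mean is the old number, and its variance is at most
$$z_tk\le k^2/\sqrt r\le\delta^2k^2.$$
So the expected shortfall grows by at most $\delta k$. In $B_0$ we change nothing and regard each knapsack as a berth.

Next, if a mode has fewer than $\delta k$ far copies, delete them. This adds at most $\delta k$ to its shortfall.

The *pattern* of a mode is the set of berths holding its near copies. There are fewer than $2^N$ nonempty patterns per region. For each of them, the modes without far copies form a *pure stack*, and those with far copies form a *mixed stack*. The height of a stack is the sum of its modes' weights. It occupies this space in every knapsack of its pattern.

*Step 4: Turning stacks into containers.* Consider a nonempty mixed stack of region $t$ with height at most $L\omega_t$. By First Fit, its modes can be partitioned into at most $2L+1\le N$ sets of weight at most $\omega_t$. Remove their old copies. Make each set a pure stack on $g_t$ private knapsacks of $G_{t+N+1}$. This gap exists by (3), and its capacities are at least $\omega_t$. By (2), the modes concerned now have shortfall zero.

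Altogether this requires at most $2^NNg_t\le g_{t+N}$ knapsacks of that gap. Including Step 2, the demand on any gap $G_s$ is at most
$$(L+2)z_s+g_{s-1}\le(r-1)g_{s-1}=|G_s|.$$

Now split the set of modes of every pure stack. Each head becomes a box, and the tail becomes an unmarked pool whose size is the room. These containers occupy the knapsacks of the stack. The expected shortfall grows by at most $\delta k$.

Each remaining mixed stack has height $\varphi>L\omega_t$. It becomes a marked pool of size $\varphi$. Its modes weigh at most $\varphi/L\le\beta\varphi/4$.

*Step 5: Thinning out the marked pools.* Let $K=2^NL$ and process the regions from last to first. A marked pool of size $\varphi$ in region $t$ is *dissolved* if a retained marked pool in some region $t'>t$ has size $\varphi'\ge K^{t'-t}\varphi$. Each mode of the dissolved pool gives up all its copies and receives $k$ copies in that later pool. The width suffices by (2), and the weights are at most $\varphi'/K\le\beta\varphi'/4$.

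We leave the size $\varphi'$ unchanged. The weights of all modes absorbed by this pool sum to at most
$$2^N\sum_{i\ge1}K^{-i}\varphi'\le\delta\varphi'.$$
No shortfall increases. Any two retained marked pools, in regions $t<t'$, satisfy

$$\varphi'<K^{t'-t}\varphi. \tag{4}$$

*Step 6: The fractional solution.* Discard containers of size zero, and round each pool size $\varphi$ down to a power $\theta$ of $1+\delta$. The resulting template fits. Every mode in a pool has weight at most $\beta\varphi/4\le\beta\theta/2$. The copies in a pool of width $b$ weigh at most $(1+\delta)b\varphi$ in total. Thus every container has usage at most
$$\frac{(1+\delta)^2}{1-\delta}\le\frac1{1-3\delta}.$$

Keep only the modes with shortfall at most $\epsilon k$. A kept mode without far copies lies in one container, and we give the corresponding option value 1.

Suppose instead that it has $h>0$ far copies, of which $h_c$ lie in container $c$. Give value $h_c/h$ to the option that places all $h$ far copies in $c$ and leaves the near copies, if any, in their marked pool. This is admissible by (2), and it preserves all usages. Multiplying every value by $1-3\delta$ gives a feasible LP solution.

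Each mode has expected shortfall at most $8\delta k$. By Markov's inequality, it is kept with probability at least $1-8\delta/\epsilon$. For some outcome the LP value is therefore at least
$$(1-3\delta)(1-8\delta/\epsilon)OPT\ge(1-\epsilon/4)OPT.$$

*Step 7: Listing the skeletons.* Region $t$ has $O(1)$ containers. Each width belongs to $\{z_t,2z_t,\dots,Nz_t\}$ or equals $g_{t-N-1}$. Apart from the marked sizes, there are thus $2^{O(T+1)}$ possibilities.

For a marked pool of region $t$ and unrounded size $\varphi$, put $e=\lfloor\log_2(\varphi g_t)\rfloor$. Given $e$, there are $O(1)$ candidates for the rounded size. It suffices to enumerate the values $e$.

We first confine them to a small known set. Let $V_t=\omega_tg_t$ and $U_t=\sum_{s\ge t}V_s$. The knapsacks with indices in $[g_{s+N+1},g_{s+N+2})$ have total capacity at most $N^{N+2}V_s$. Each mode of a mixed stack of region $t$ had at least $\delta g_t/N$ far copies in the optimal packing. Together with (3) and $\varphi>L\omega_t$, this gives

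$$V_t\le\varphi g_t\le qN^{N+3}U_t. \tag{5}$$

The indices with $V_t>0$ form an initial segment. For these, let $I_t=[\log_2V_t,\log_2U_t]$. The last such interval is a point. For any other, the part of $I_t$ below $I_{t+1}$ has length at most $\log_2N$, because $V_{t+1}\le NV_t$. The part above $I_{t+1}$ has length at most 1, because $U_t\le2\max\{V_t,U_{t+1}\}$. Hence $\bigcup_tI_t$ has length $O(T)$. By (5), all values $e$ lie in a computable set $E$ of $O(T+1)$ integers.

Order the marked pools by region, and within a region by non-increasing size. Inside a region, $e$ never increases. Between consecutive pools in regions $t<t'$, it increases by at most $(t'-t)\log_2(KN)+1$, by (4). Its total increase is therefore $O(T)$.

Replace each $e$ by its rank in $E$. The total increase is still $O(T)$, and the total decrease exceeds it by at most $|E|$. The first rank and all successive differences can thus be written in signed unary with $O(T+1)$ bits. We enumerate these strings. □

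### 3.3. Finding the missing sizes

The unmarked sizes remain unknown. We must not overestimate them, since the template might no longer fit. Even a slight underestimate may exclude a valuable mode. The next lemma finds underestimates that are jointly good enough.

Consider a packing LP
$$\max\{p\cdot x: Ax\le\mathbf1,\ x\ge0\}$$
with rational $A\ge0$ and $p>0$. Each column has a *class* in $\{1,\dots,D\}$ and a *level* in a finite set $\Theta$ of non-negative numbers containing 0. For $\theta\in\Theta^D$, let $LP(\theta)$ be the optimum after removing, for every $c$, the columns of class $c$ with level above $\theta_c$.

**Lemma 3.** *Fix an integer $s\ge1$ and a rational $\gamma\in(0,1)$. Suppose each column has between 1 and $s$ nonzero entries. In time $2^{O_{s,\gamma}(D)}$ times a polynomial in the input size, one can compute a list of vectors with the following property. For every $\theta^*\in\Theta^D$, some listed $\theta$ satisfies*
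$$\theta\le\theta^*\qquad\text{and}\qquad LP(\theta)\ge(1-\gamma)LP(\theta^*).$$

**Proof.** *A smooth objective.* If $A_{ij}>0$, call $p_j/A_{ij}$ the *density* of column $j$ in row $i$. For $\lambda>0$, let $\ell_{i\lambda}(x)$ be the sum of $A_{ij}x_j$ over the columns of density greater than $\lambda$ in row $i$. For a quantity $Y$ depending on $(i,\lambda)$, write
$$\langle Y\rangle=\sum_i\int_0^\infty Y_{i\lambda}\,d\lambda.$$
All such integrals below are finite sums. For $x\ge0$ we have $\langle\ell(x)\rangle\le s\,p\cdot x$. With $\xi=\gamma/(4s)$, define

$$F(x)=(1-2s\xi)\,p\cdot x-\frac1{4\xi}\Big\langle\big((\ell(x)-1)^+\big)^2\Big\rangle.$$

Let $x\ge0$ use only columns allowed by $\theta$. We can repair row $i$ by reducing variables in order of increasing density. This replaces $\ell_{i\lambda}$ by $\min\{\ell_{i\lambda},1\}$ and loses profit $\int(\ell_{i\lambda}(x)-1)^+d\lambda$. The coordinatewise minimum of the repairs of all rows is feasible and loses at most the sum of these amounts. Since $(y-1)^+\le\xi y+((y-1)^+)^2/(4\xi)$ for $y\ge0$, we obtain

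$$LP(\theta)\ge F(x)+s\xi\,p\cdot x. \tag{6}$$

The function $F$ is concave and $F(0)=0$. It has *decreasing differences*: for $d\ge0$, the quantity $F(x+d)-F(x)$ is non-increasing in $x$. Moreover, for every $d$,

$$F(x+d)\ge F(x)+\nabla F(x)\cdot d-\frac1{4\xi}\langle\ell(d)^2\rangle. \tag{7}$$

These facts hold because $\ell$ is linear with non-negative coefficients, and $y\mapsto((y-1)^+)^2$ is convex with a 2-Lipschitz derivative.

*The procedure.* Fix $\theta^*$, let $Z=LP(\theta^*)$, and let $x^*$ be optimal. Listing the zero vector handles $Z=0$, so assume $Z>0$. Let $n'$ be the number of columns. Some single column attains a value in $[Z/n',Z]$. Trying the single-column values multiplied by powers of two up to $n'$, we may assume that we know $Z_0\in[Z/2,Z]$.

Let $\alpha$ be the reciprocal of a large integer, chosen below in terms of $s$ and $\gamma$. Put $M=\alpha^{-2}$ and $\eta=\alpha^2Z_0/D$. Starting from $x=0$, perform $M$ rounds. In each round, do the following for $c=1,\dots,D$:

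1. Read a non-negative integer $\nu$, the *advice*.
2. Find the least $\vartheta\in\Theta$ such that $F(x+d)-F(x)\ge\nu\eta$ for some $d\ge0$ supported on columns of class $c$ and level at most $\vartheta$. Abort if there is none.
3. Round each $d_j$ down to a multiple of $\eta/(n'p_j)$, and add $d$ to $x$.

At the end of each round, replace $x$ by $(1-\alpha)x$. Finally, output $\theta$, where $\theta_c$ is the largest level found for class $c$.

For each level, step 2 maximizes a concave piecewise quadratic function, which is bounded above by (6). With auxiliary variables for the positive parts, this is a convex quadratic program over a rational polyhedron. Such programs can be solved exactly in polynomial time [15].

The penalty in $F$ is monotone, so the rounding in step 3 loses at most $\eta$. Thus each addition increases $F$ by at least $(\nu-1)\eta$. Also $F((1-\alpha)x)\ge(1-\alpha)F(x)$. Consequently $F(x)\ge-MD\eta=-Z_0$ throughout any run. By (6), applied to the full LP, and by step 3, all iterates have polynomial encoding length.

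*The correct advice.* Let $x^*_c$ be the part of $x^*$ in class $c$. When class $c$ is processed, put
$$\Delta=F(x+\alpha x_c^*)-F(x),\qquad \nu=\lfloor\Delta^+/\eta\rfloor.$$
Either $d=\alpha x_c^*$ or $d=0$ qualifies in step 2. Hence $\vartheta\le\theta_c^*$, and the output satisfies $\theta\le\theta^*$. The addition increases $F$ by at least $\Delta-2\eta$.

By (6), all iterates of this run satisfy $|F(x)|\le Z$ and $p\cdot x\le2Z/(s\xi)$. In one round we therefore have $\sum(\nu-1)\eta\le2Z$, so
$$\sum\nu\le D+4D/\alpha^2.$$
The entire advice consists of $MD$ non-negative integers with sum $O_{s,\gamma}(D)$. There are $2^{O_{s,\gamma}(D)}$ such sequences. Our list contains the outputs for all of them and all candidates $Z_0$.

*Convergence.* For $y\ge0$ we have $y^2\le2y+((y-1)^+)^2$. Hence every iterate of the correct run satisfies
$$\langle\ell(x)^2\rangle\le2s\,p\cdot x+4\xi(p\cdot x+Z)\le4\xi CZ,$$
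where $C$ depends only on $s$ and $\xi$. The same bound holds for $x^*$.

Consider a round that starts at $y$, reaches $\bar x$ after its additions, and ends at $y'=(1-\alpha)\bar x$. All intermediate vectors are at most $\bar x$. Using decreasing differences twice, and then (7), we get

$$
\begin{aligned}
F(\bar x)-F(y)&\ge\sum_c\big(F(\bar x+\alpha x_c^*)-F(\bar x)\big)-2D\eta\\
&\ge F(\bar x+\alpha x^*)-F(\bar x)-2D\eta\\
&\ge\alpha\nabla F(\bar x)\cdot x^*-(C+2)\alpha^2Z.
\end{aligned}
$$

Similarly, (7) gives $F(y')-F(\bar x)\ge-\alpha\nabla F(\bar x)\cdot\bar x-C\alpha^2Z$. Adding these inequalities and using concavity,

$$F(y')-F(y)\ge\alpha\big(F(x^*)-F(\bar x)\big)-(2C+2)\alpha^2Z.$$

Over the $M$ rounds, the left sides sum to at most $Z$. Thus some round has $F(x^*)-F(\bar x)\le(2C+3)\alpha Z$. Choose $\alpha\le\gamma/(4C+6)$. Since $F(x^*)=(1-\gamma/2)Z$, inequality (6) yields $LP(\theta)\ge F(\bar x)\ge(1-\gamma)Z$. □

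### 3.4. Rounding

We use pipage rounding [16] with a function that accounts for overfull containers.

**Lemma 4.** *From a feasible solution $x$ of the LP of a template, one can compute in polynomial time a feasible integral solution of value at least $(1-3\delta)\,p\cdot x$.*

**Proof.** Use $\ell$ and $\langle\cdot\rangle$ as above, restricted to the rows of shelves and pools. Their entries are at most $\beta$, and each column meets at most two of them. Put $x^\circ=(1-2\delta)x$. Let $Q_{i\lambda}(X)$ be the sum of $A_{ij}^2X_j(1-X_j)$ over the columns counted in $\ell_{i\lambda}$. Define

$$\Psi(X)=p\cdot X-\frac1{4\delta}\Big\langle(\ell(X)-\ell(x^\circ))^2+Q(X)\Big\rangle.$$

Then
$$\Psi(x^\circ)\ge\Big(1-\frac{2\beta}{4\delta}\Big)p\cdot x^\circ\ge(1-3\delta)\,p\cdot x.$$
The terms $X_j^2$ cancel in $\Psi$. Its mixed quadratic terms have non-positive coefficients and involve only options that use no box.

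Form a bipartite multigraph with the items on one side. On the other side put the boxes and one extra vertex $*$. Each option is an edge from its item to its box, or to $*$ if it uses no box. Starting at $X=x^\circ$, we maintain total value at most 1 at every item and box.

While fractional edges remain, choose a cycle of such edges or, if there is none, a path between two leaves of the forest they form. Alternately add and subtract a common amount along it. Totals at inner vertices are unchanged. If an endpoint is an item or a box, its other edges have value zero. So the constraints are maintained as long as all values stay in $[0,1]$.

At most two of the chosen edges meet $*$, and if there are two, they move in opposite directions. Hence $\Psi$ is convex along this line. Moving to the better endpoint does not decrease $\Psi$ and makes another edge integral. We end with an integral $X$ satisfying $\Psi(X)\ge\Psi(x^\circ)$.

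For each shelf or pool separately, choose options for deletion in order of increasing density until its usage is at most 1. If an option of density above $\lambda$ is chosen, the remaining options all have density above $\lambda$ and total usage greater than $1-\beta$. Since $\ell_{i\lambda}(x^\circ)\le1-2\delta$, the deleted usage of density above $\lambda$ is at most

$$(\ell_{i\lambda}(X)-1+\beta)^+\le\big(\ell_{i\lambda}(X)-\ell_{i\lambda}(x^\circ)-\delta\big)^+\le\frac{(\ell_{i\lambda}(X)-\ell_{i\lambda}(x^\circ))^2}{4\delta}.$$

Integrating over $\lambda$ and summing over rows bounds the deleted profit. The remaining solution is feasible and has value at least $\Psi(X)$. □

We can now combine the four lemmas.

**Theorem 1.** *For every fixed $\epsilon>0$, a deterministic polynomial time algorithm finds an $\epsilon$-packing of profit at least $(1-\epsilon)$ times the optimum of (P2). The number of knapsacks, their capacities and the modes are all part of the input.*

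**Proof.** Take each skeleton from Lemma 2 in turn. Form a packing LP with one row per item and per container, and one class per unmarked container.

For each unmarked container $c$ and each $\vartheta\in\Theta$, include the options that use $c$ when its size is $\vartheta$. They become columns of class $c$ and level $\vartheta$. This is well defined because an option uses at most one unmarked container and all marked sizes are known. Options using only a marked pool form one more class, at level 0.

Enlarging a container preserves admissibility and does not increase usage. Therefore $LP(\theta)$ is the LP value of the template with sizes $\theta$.

Apply Lemma 3 with $s=3$ and $\gamma=\epsilon/4$. As $D=O(\log 2m)$, this takes polynomial time. For each listed $\theta$, test whether the template fits. If so, solve its LP and apply Lemmas 4 and 1. Return the best packing found.

Let $\theta^*$ be the sizes of the template promised by Lemma 2. For its skeleton, some listed $\theta\le\theta^*$ has $LP(\theta)\ge(1-\epsilon/4)^2OPT$. Reducing sizes preserves fitting. The profit returned is thus at least
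$$(1-3\delta)(1-\epsilon/4)^2OPT\ge(1-\epsilon)OPT.\qquad\square$$

**Theorem 2.** *For every fixed $\kappa$, problem (P1) with $\kappa$-regular profits has a deterministic PTAS, with $m$ part of the input. This includes arbitrary non-increasing payoffs and the pairwise model with modifiers of arbitrary signs.*

**Proof.** Give item $i$ the mode $(k,w_i,f_i(k))$ for each $k$ with $f_i(k)>0$. Then (P1) and (P2) have the same optimum. Apply Theorem 1 with $\epsilon'=\epsilon/(\kappa+1)$. A selected mode receives $h$ copies with $(1-\epsilon')k\le h\le k$, and (1) gives $f_i(h)\ge(1-\kappa\epsilon')f_i(k)$. The total profit is at least $(1-\kappa\epsilon')(1-\epsilon')OPT\ge(1-\epsilon)OPT$. □

**Remark 1.** Modes with $k<1/\epsilon$ receive all their copies. Hence (P2) itself has a PTAS when the numbers $k$ are bounded by a constant. For $k=1$ this is a deterministic PTAS for multiple-choice multiple knapsack, for which [5] gives a randomized one.

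## 4. Approximation algorithms for the leader

Consider the pairwise model with $OPT>0$. Player 1 is the leader, all other players are selfish followers, and capacities are no longer assumed sorted. A *plan* $S=(S_1,\dots,S_m)$ lists a feasible set for each player. Let $k_i$ be the number of players packing item $i$, and let $P(S)=\sum_if_i(k_i)$.

For a rational $\sigma\in[0,1]$, let follower $j$ receive

$$\Pi_j(S)=\sum_{i\in S_j}\big(p_i+(1+\sigma)(k_i-1)a_i\big).$$

The original game is $\sigma=0$. For $\sigma>0$, the leader uses subsidies or fees to pass on a fraction $\sigma$ of the follower's effect on the other players. These transfers do not change $P$.

The leader may also promise each follower a side payment for keeping to the plan. Call $S$ *$\epsilon$-stable* if side payments of total amount at most $\epsilon P(S)$ make $S_j$ the unique best response of every follower $j$. This budget excludes the transfers associated with $\sigma$.

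We combine Theorem 2 with Rosenthal's potential [17], following the price-of-stability argument of [18].

**Algorithm 1.** Compute a plan of total profit $P_0\ge(1-\epsilon)OPT$, and put $\tau=\epsilon P_0/(6m)$. For each follower, compute a response within $\tau$ of the best one. If one of these improves that follower's payoff by more than $\tau$, adopt it and repeat. Otherwise stop and promise $3\tau$ to every follower.

**Theorem 3.** *In the pairwise model, for fixed $\epsilon\in(0,1/2)$ and any number of followers, Algorithm 1 finds an $\epsilon$-stable plan $S$ in polynomial time in each of the following cases.*

*(a) All $a_i\ge0$. Then $P(S)\ge(1-\epsilon)\frac{1+\sigma}{2}OPT$, and the factor $\frac{1+\sigma}2$ is best possible as $\epsilon\to0$.*

*(b) The modifiers are arbitrary and $\sigma=1$. Then $P(S)\ge(1-\epsilon)OPT$.*

**Proof.** Define
$$\Phi(S)=\sum_i\Big(k_ip_i+(1+\sigma)a_i\binom{k_i}2\Big).$$
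A move by follower $j$ changes $\Phi$ and $\Pi_j$ by the same amount. In both cases,
$$\tfrac{1+\sigma}2P\le\Phi\le P.$$
So $\Phi$ starts at no less than $\frac{1+\sigma}2P_0$, increases by more than $\tau$ per move, and never exceeds $2P_0$. There are at most $12m/\epsilon$ moves, and the final plan has $P(S)\ge\frac{1+\sigma}2P_0$.

A follower's best response is a knapsack problem of value at most $OPT$. To see this, let all other players drop every item that has a negative modifier or lies outside the response. The resulting plan has total profit at least the value of the response. Hence the fully polynomial scheme for knapsack [19], run with relative error $\epsilon/(12m)$, has additive error at most $\tau$.

On termination no follower can gain more than $2\tau$. Payments of $3\tau$ make compliance strictly best, and they total at most $\epsilon P_0/2\le\epsilon P(S)$.

For tightness, let $W_1=1$ and $W_2=2$. Take two items with $(w,p,a)=(1,0,1)$ and $(2,1+\sigma+2\epsilon,0)$. Double-packing the first gives total profit 2. The follower gains $2\epsilon$ by switching to the second, so this plan is not $\epsilon$-stable. Every other plan has total profit at most $1+\sigma+2\epsilon$. □

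**Remark 2.** For $\sigma=0$, the ratio 2 of the two-player beneficial model [1,2] thus persists for any number of followers. Unlike those results, Theorem 3 uses side payments and lets the leader propose the equilibrium. Some coordination is necessary. Suppose the only item has $p=0$ and $a>0$, and fits two followers but not the leader. Then packing nothing is an equilibrium of profit zero.

## 5. Remarks

Two limits of our results are inherent unless $P=NP$. The tolerance in Theorem 1 cannot be removed, by Proposition 1. Theorem 2 cannot be improved to a fully polynomial scheme, since (P1) contains multiple knapsack with two knapsacks [2,3].

Proposition 1 uses weights that vary with the mode. We do not know whether (P1), where weights are fixed, has a PTAS for arbitrary profits, such as projects that pay only when a quorum of investors is reached.

The exponent of $m$ in our running time grows like a tower in $1/\epsilon$, because of the sequence $r_v$. It would be interesting to obtain an efficient PTAS, as is known without replication [4].
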